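\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Continuous Feedback Stabilizability of\\ Quadratic Control Systems is $\Sigma^1_1$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact complexity of deciding whether an equilibrium of a polynomial control system can be made locally asymptotically stable by a continuous feedback law, or by a smooth one. The problem is $\Sigma^1_1$-complete, and hence lies above every level of the arithmetical hierarchy. This holds already for systems $\dot x=f(x)+Bu$ of a fixed (large) dimension, with $f$ quadratic, $B$ constant, and integer coefficients, whether or not dynamic feedback is allowed. We also show that in this dimension the stabilizable quadratic systems do not form a Borel set, so that no countable list of Borel conditions, such as Brockett's, characterizes them. Finally, some quadratic system with integer coefficients has a smooth stabilizing feedback but no computable continuous one.
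\end{abstract}

\section{Introduction}

Holding a system at an equilibrium is a basic task of control, whether the system is a balancing robot, a chemical reactor, or a managed population. Such plants are often modeled by equations $\dot x=f(x)+g(x)u$ with polynomial $f$ and $g$. Before searching for a feedback law $u=u(x)$ that makes the equilibrium asymptotically stable, one would like to know that there is one.

For linear systems a rank test settles the matter. For nonlinear systems there are the necessary conditions of Brockett~\cite{Brockett} and Coron~\cite{Coron}, which continue to be extended and refined~\cite{KK,Kvalheim,CJ}. Artstein's theorem~\cite{Artstein} gives an equivalent condition, but it trades the search for a feedback law for the search for a control Lyapunov function. It is natural to ask whether such a search over functions can be avoided.

Complexity questions of this kind go back to Arnold~\cite{Arnold}, who asked whether stability of a polynomial vector field is decidable. Ahmadi, Majumdar, and Tedrake~\cite[Theorem~IV.1]{AMT} gave a list of NP-hardness results for polynomial systems. Part (i) of their theorem concerns existence of a stabilizing controller, with $f$ and $g$ cubic. They left open both decidability and the case of degree two. Korda~\cite{Korda} has since proved that stability in the sense of Lyapunov is undecidable. Shevchenko, Liu, and Liu~\cite{SLL} have proved that asymptotic stability of homogeneous cubic vector fields is equivalent to the halting problem. If a decoupled integrator is appended to their vector fields, it follows that stabilizability of cubic systems is at least as hard as the halting problem. This is the closest earlier result that we know of.

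One cannot reach the true complexity of stabilizability in that way, because asymptotic stability of a given vector field is an arithmetical property (Lemma~\ref{lem:upper}). The additional difficulty has to come from the choice of the controller, and it is not easy to constrain a controller that may be any continuous function of the whole state. Our main idea is to constrain it by topology and resonance. A fixed point argument shows that any continuous stabilizer of our system produces a connected family of loops that reaches the origin. Along these loops, certain frequency ratios must be close to integers that solve a Diophantine equation. The solutions describe nodes of a tree, and connectedness forces these nodes to contain an infinite branch.

Section~\ref{sec:prelim} collects definitions and quoted results. Section~\ref{sec:loops} proves the topological statement, and Section~\ref{sec:poly} uses it to encode trees in polynomial control systems. In Section~\ref{sec:quad}, we prove the following for systems $\dot x=f(x)+Bu$ of a fixed dimension, with $f$ quadratic and $B$ constant:
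\begin{itemize}
\item For each $r\in\{0,1,\dots,\infty\}$, deciding existence of a locally stabilizing feedback of class $C^r$ from the integer coefficients of the system is $\Sigma^1_1$-complete.
\item The real coefficient vectors for which such a feedback exists form an analytic set that is not Borel.
\item Some system with integer coefficients is smoothly stabilizable, but none of its continuous stabilizers is computable, or even hyperarithmetical.
\end{itemize}
For these classes of controllers, this answers both questions of~\cite{AMT} for problem (i), with matching upper and lower bounds. The problem stays undecidable with an oracle for the halting problem, or for asymptotic stability of polynomial vector fields. For constant $B$, degree two is the lowest possible. Our dimensions depend on a Diophantine representation, and we do not estimate them. Unlike the NP-hardness result of~\cite{AMT}, our theorem does not cover the case where the controller is required to be polynomial.

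Several of our tools are borrowed. The use of degree theory to constrain stable systems is due to Krasnosel'ski\u{\i} and Zabre\u{\i}ko~\cite{KZ} and Brockett~\cite{Brockett}, and connectedness conditions for stabilizability in low dimension appear in~\cite{CP}. Drawing a tree in space so that its branches become connections is a classical device of descriptive set theory; see~\cite{Kechris}. Diophantine equations are also the starting point of~\cite{SLL}, where they are detected through Fourier coefficients. Lowering the degree by adding monomials as damped state variables follows~\cite{CaiPogudin}; a related lifting is used in~\cite{SLL}. For background on complexity in control, see~\cite{BT}.

\section{A few preliminaries on feedback, degree, and $\Sigma^1_1$ sets}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $B_\rho$ for the closed ball of radius $\rho$ about the origin, and $t^+=\max(t,0)$. Complex variables stand for pairs of real ones. The origin is \emph{locally asymptotically stable} (las) for a continuous vector field if it is stable in the sense of Lyapunov and attracts all solutions that start near it. Solutions need not be unique, and these requirements apply to all of them.

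\begin{mydef}
A \emph{feedback of class $C^r$} for a system $\dot x=\Phi(x,u)$ is given by equations $u=\kappa(x,\eta)$, $\dot\eta=\vartheta(x,\eta)$, where $\eta$ has any finite dimension and $\kappa,\vartheta$ are $C^r$ maps defined near the origin. It is \emph{static} if $\eta$ is absent and \emph{dynamic} otherwise. It is \emph{stabilizing} if $(x,\eta)=0$ is las for the closed loop system.
\end{mydef}

\begin{fact}[Kurzweil~\cite{Kurzweil}; see also~\cite{BR}]\label{f:kurzweil}
If the origin is las for a continuous vector field $F$, then near the origin there is a $C^\infty$ function $V$ with $V(0)=0$ such that $V>0$ and $\nabla V\cdot F<0$ away from the origin. If the origin is globally asymptotically stable, $V$ can be taken global and proper.
\end{fact}

We call such a $V$ a \emph{Lyapunov function}. In the next two facts, $\Omega\subset\R^n$ is nonempty, bounded and open, and $\deg$ is the Brouwer degree.

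\begin{fact}[Lefschetz--Hopf; see~\cite{GD}]\label{f:lefschetz}
If $Q:\overline\Omega\to\Omega$ is continuous and some iterate of $Q$ maps $\Omega$ into a convex subset of $\Omega$, then $\deg(I-Q,\Omega,0)=1$.
\end{fact}

Indeed, this degree equals the Lefschetz number of the compact map $Q:\Omega\to\Omega$, and $Q$ acts nilpotently on reduced homology.

\begin{fact}[Leray--Schauder continuation; see~\cite{Mawhin}]\label{f:ls}
Let $\Psi:\overline\Omega\times[0,t_0]\to\R^n$ be continuous. Suppose that $\Psi(\cdot,0)$ has no zero on $\partial\Omega$ and has nonzero degree, and that $\Psi(\cdot,t_0)$ has no zero. Then some compact connected set of zeros of $\Psi$ meets both $\Omega\times\{0\}$ and $\partial\Omega\times[0,t_0]$.
\end{fact}

\begin{fact}[Davis--Putnam--Robinson--Matiyasevich; see~\cite{Mat}]\label{f:mrdp}
Every recursively enumerable set of integer tuples is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.
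\end{fact}

A \emph{string} is a finite sequence $\sigma$ of natural numbers, and $|\sigma|$ is its length. Its \emph{parent} is obtained by deleting the last entry. For $\beta\in\N^\N$, the string $\beta|\ell$ consists of the first $\ell$ entries of $\beta$, and $[\sigma]$ is the set of all $\beta$ that extend $\sigma$.

A set $A\subseteq\R^q$ is $\Sigma^1_1$ if it is the projection of a subset of $\R^q\times\N^\N$ whose complement is $\bigcup_j J_j\times[\tau_j]$, for a computable sequence of (possibly empty) open rational boxes $J_j$ and strings $\tau_j$. Equivalently, $A$ can be defined by a quantifier $\exists\beta\in\N^\N$ followed by an arithmetical condition. The same definition applies to sets of integers, and such a set is \emph{$\Sigma^1_1$-complete} if it is $\Sigma^1_1$ and every $\Sigma^1_1$ set of integers many-one reduces to it. Complete sets exist, and their complements are not $\Sigma^1_1$. We refer to~\cite{Mosch,Kechris} for these notions.

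With $A$ as above, let $A_\sigma$ be the complement in $\R^q$ of the union of those $J_j$ for which $j\le|\sigma|$ and $\sigma$ extends $\tau_j$. The sets $A_\sigma$ are closed, they have semialgebraic descriptions computable from $\sigma$, and they shrink when $\sigma$ is extended. Moreover,
\begin{equation}\label{eq:suslin}
\xi\in A\iff \exists\beta\in\N^\N\ \ \forall\ell:\ \ \xi\in A_{\beta|\ell}.
\end{equation}

\section{A necessary condition for asymptotic stability of rotating vector fields}\label{sec:loops}

In this section, we consider systems with state $z=(c,y)\in\CC\times\R^n$ of the form
\begin{equation}\label{eq:rot}
\dot c=(\alpha(z)+\ii\,\omega(z))\,c,\qquad \dot y=Y(z),
\end{equation}
where $\alpha,\omega,Y$ are real and continuous. We assume that, for some constant $M\geq0$,
\begin{equation}\label{eq:ineq}
\omega\ge0\qquad\text{and}\qquad \alpha+M(\omega+Y_1)\ge0
\end{equation}
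near the origin. We show that asymptotic stability forces many solutions along which $c$ makes one turn and shrinks while $y$ returns exactly to its initial value.

\begin{theorem}\label{thm:loops}
Suppose that \eqref{eq:ineq} holds and that the origin is las for \eqref{eq:rot}. Then for every $\rho>0$ there is a compact connected set $\mathcal C\subseteq B_\rho$, with $0\in\mathcal C\ne\{0\}$, such that each point of $\mathcal C\setminus\{0\}$ is the initial point of a solution $z:[0,T]\to B_\rho$ with
\[
y(T)=y(0),\qquad \int_0^T\omega\,dt=2\pi,\qquad \int_0^T\alpha\,dt<0 .
\]
\end{theorem}

\begin{proof}
Let $F$ be the vector field in \eqref{eq:rot}. After decreasing $\rho$, we may assume that \eqref{eq:ineq} holds and that $F$ has a Lyapunov function $V$ on a neighborhood of $B_\rho$. Fix $0<\lambda_0<\min_{|z|=\rho}V$, and write $V_\lambda=\{z\in B_\rho: V(z)\le\lambda\}$.

\emph{Step 1: a return map.} Let $0<\delta<\lambda_0$. Convolve $\alpha,\omega,Y$ with a narrow nonnegative mollifier, and add a small positive constant to the mollified $\omega$. The resulting smooth functions $\alpha_\delta,\omega_\delta,Y_\delta$ satisfy \eqref{eq:ineq} and $\omega_\delta>0$ on $B_\rho$. We choose them within $\delta$ of the originals on $B_\rho$, and so close that the corresponding field $F_\delta$ satisfies
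\begin{equation}\label{eq:decrease}
\nabla V\cdot F_\delta\le\tfrac12\nabla V\cdot F<0\qquad\text{on }\{z\in B_\rho:\delta\le V(z)\le\lambda_0\}.
\end{equation}
Then $V_\lambda$ is forward invariant for $F_\delta$ whenever $\delta\le\lambda\le\lambda_0$, and all solutions starting in $V_{\lambda_0}$ enter $V_\delta$ within a common time.

Let $\Pi$ be the set of points $(x,y)\in V_{\lambda_0}$ whose first coordinate $x$ is real and nonnegative. For $z\in\Pi$, follow $F_\delta$ from $z$ until the time $T_\delta(z)$ at which $\int\omega_\delta\,dt$ reaches $2\pi$, and call the endpoint $P_\delta(z)$. Since $\omega_\delta$ lies between two positive constants, $T_\delta$ is continuous and bounded away from zero. The first coordinate of $P_\delta(x,y)$ is $x\exp\int\alpha_\delta\,dt$. Hence $P_\delta$ maps $\Pi$ continuously into $\Pi\cap\{V<\lambda_0\}$, and some iterate maps $\Pi$ into $V_\delta$.

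\emph{Step 2: continuation.} Define
\[
\Omega=\{(x,y)\in\R\times\R^n:\ x>-1,\ |(x^+,y)|<\rho,\ V(x^+,y)<\lambda_0\},\qquad Q(x,y)=P_\delta(x^+,y).
\]
The set $\Omega$ is a bounded open neighborhood of the origin, and $Q$ maps $\overline\Omega$ into $\Omega$. For small $\delta$, the set $\Pi\cap V_\delta$ lies in a ball contained in $\Omega$. Fact~\ref{f:lefschetz} then gives $\deg(I-Q,\Omega,0)=1$.

Apply Fact~\ref{f:ls} to $\Psi(z,t)=z-Q(z)-(t,0)$, with $t_0$ larger than the diameter of $\Omega$. Let $\mathcal C_\delta\subseteq\overline\Omega$ be the projection of the resulting set of zeros. If $x<0$, the first coordinate of $\Psi$ is $x-t<0$. Therefore $\mathcal C_\delta\subseteq\Pi$. The compact connected set $\mathcal C_\delta$ contains a fixed point of $P_\delta$, which must lie in $V_\delta$. It also contains a point of $\partial\Omega$, at which $V=\lambda_0$.

For $z=(x,y)\in\mathcal C_\delta$ we have $P_\delta(z)=(x',y)$ with $0\le x'\le x$. Because $y_1$ returns to its initial value, integrating \eqref{eq:ineq} gives $\int\alpha_\delta\,dt\ge-2\pi M$. Thus
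\begin{equation}\label{eq:notsmall}
|P_\delta(z)|\ge e^{-2\pi M}|z|\qquad\text{for }z\in\mathcal C_\delta .
\end{equation}

\emph{Step 3: the limit.} Along a sequence $\delta\to0$, the sets $\mathcal C_\delta$ converge in the Hausdorff metric to a compact connected set $\mathcal C\subseteq\Pi$. It contains the origin and a point where $V=\lambda_0$.

Let $z=(x,y)\in\mathcal C\setminus\{0\}$, and take $z_\delta\in\mathcal C_\delta$ with $z_\delta\to z$. By \eqref{eq:notsmall}, there is $\lambda\in(0,\lambda_0)$ with $V(P_\delta(z_\delta))>\lambda$ for all small $\delta$. When also $\delta<\lambda$, invariance of $V_\lambda$ shows that the solution from $z_\delta$ avoids $V_\lambda$ up to time $T_\delta(z_\delta)$. By \eqref{eq:decrease}, these times are bounded independently of $\delta$.

The Arzel\`a--Ascoli theorem now gives a solution of \eqref{eq:rot} in $B_\rho$, on some interval $[0,T]$, from $(x,y)$ to a point $(x',y)$ with $0\le x'\le x$, along which $\int\omega\,dt=2\pi$. In particular $T>0$. Since $z\neq0$, we get $V(x',y)<V(x,y)$, and so $x'<x$. As $x'=x\exp\int\alpha\,dt$, the integral of $\alpha$ is negative.
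\end{proof}

\section{Complexity of deciding stabilizability of polynomial control systems}\label{sec:poly}

We next realize an arbitrary $\Sigma^1_1$ set as the set of parameters for which a polynomial system is stabilizable. For now the degree is large and the input enters nonlinearly.

\begin{theorem}\label{thm:poly}
Let $A\subseteq\R^q$ be $\Sigma^1_1$. There is a system $\dot z=\Phi_\xi(z,v)$, whose components are polynomials in $(\xi,z,v)$ with integer coefficients and are quadratic forms in $v$, with the following properties. If $\xi\in A$, a $C^\infty$ static feedback vanishing at the origin makes the origin globally asymptotically stable. If $\xi\notin A$, there is no continuous stabilizing feedback, static or dynamic.
\end{theorem}

We first describe strings by integer vectors. Fix a computable bijective numbering of the strings, and consider the integer tuples $(\nu,\nu',\ell,N,\mu)$, with $\mu\in\Z^q$, such that
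\begin{itemize}
\item $\nu$ is the number of a string $\sigma$ of length $\ell\ge1$, and $\nu'$ is the number of its parent;
\item $N\ge\ell$, and some point of $A_\sigma$ is within distance $1/N$ of $\mu/N$.
\end{itemize}
This set of tuples is decidable by Tarski's theorem. By Fact~\ref{f:mrdp}, it is the projection of the integer zeros of an integer polynomial $D(a)$ in $k$ variables $a=(\nu,\nu',\ell,N,\mu,\dots)$. We call an integer zero of $D$ a \emph{certificate} for the string numbered $\nu$. Put
\[
\Delta_\xi(a)=D(a)^2+|N\xi-\mu|^2 .
\]

\begin{lemma}\label{lem:cert}
(a) If $a\in\Z^k$ and $\Delta_\xi(a)<1$, then $a$ is a certificate for a string $\sigma$ with $\dist(\xi,A_\sigma)\le2/|\sigma|$.
(b) If $|\sigma|\ge1$ and $\xi\in A_\sigma$, then $\sigma$ has a certificate $a$ with $\Delta_\xi(a)<1/100$.
\end{lemma}

\begin{proof}
(a) The integer $D(a)$ must vanish, and $|\xi-\mu/N|<1/N\le1/|\sigma|$. (b) By Dirichlet's simultaneous approximation theorem, there are $N\ge|\sigma|$ and $\mu\in\Z^q$ with $|N\xi-\mu|<1/10$. The corresponding tuple extends to a zero of $D$.
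\end{proof}

To pass continuously from one certificate to the next, we use two \emph{registers} $a^0,a^1\in\R^k$, so that one can be rewritten while the other is in use. From now on $a=(a^0,a^1)\in\R^{2k}$. Each entry $a_j$ has an \emph{amplitude} $s_j$, and we write $s=(s^0,s^1)\in\R^{2k}$. With superscripts indicating the register, define
\[
\lambda_i=(\ell^i)^2\prod_{j=1}^k(s^i_j)^2\quad(i=0,1),\qquad E(a)=(\nu^0-\nu'^{\,1})(\nu^1-\nu'^{\,0}),
\]
\begin{equation}\label{eq:G}
G_\xi(a,s)=(\lambda_0+\lambda_1-1)^2+\lambda_0\Delta_\xi(a^0)+\lambda_1\Delta_\xi(a^1)+\lambda_0\lambda_1E(a)^2 .
\end{equation}
All four terms are nonnegative. When both registers hold certificates, $E$ vanishes exactly if one of the two strings is the parent of the other.

Let $d$ bound the degrees of $G_\xi$, $\Delta_\xi$ and $E^2$ in $(a,s)$, and let $K=2d+7$. The state of our system is $z=(c,y)$, with $c\in\CC$ and $y=(p,b,\zeta)\in\R\times\R^{2k}\times\CC^{2k}$. When $p\ne0$, the registers and amplitudes are read from the state by
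\begin{equation}\label{eq:read}
a=b/p^2,\qquad s_j=|\zeta_j| .
\end{equation}
Since $G_\xi$ involves only even powers of the $s_j$, the function
\[
h(y)=p^{2d}\bigl(1-100\,G_\xi(a,s)\bigr)
\]
extends to a polynomial in $(\xi,y)$ with integer coefficients. The input is $v=(v_0,v_1,v_2,w,w')\in\R^3\times\R^{2k}\times\CC^{2k}$, and the system $\dot z=\Phi_\xi(z,v)$ is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot c&=\bigl(-v_1^2\,h(y)+\ii\,v_0^2p^2\bigr)c,\\
\dot p&=v_1^2+v_2^2+|w|^2+|w'|^2-v_0^2p^{2K},\\
\dot b&=v_0w,\\
\dot\zeta_j&=\ii\,v_0^2b_j\zeta_j+v_0w'_j,\qquad j=1,\dots,2k.
\end{aligned}
\end{equation}
Here $a_j$ is the ratio of the free rotation speeds of $\zeta_j$ and $c$, and $|c|$ can decrease only where $h>0$. The variable $p$ accumulates control effort and sheds it very slowly. Consequently, little effort can be spent on a solution along which $p$ returns to its initial value.

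\begin{mydef}
A \emph{loop} is a solution of \eqref{eq:sys} on an interval $[0,T]$, for a continuous input, such that $y(T)=y(0)$, $\int_0^Tv_0^2p^2\,dt=2\pi$, and $h(y(t))>0$ for some $t$.
\end{mydef}

Fix $\xi$. Where $p\neq0$, call register $i$ \emph{active} if $\lambda_i>1/4$. For a string $\sigma$, let $U_\sigma$ be the set of $y$ with $p\ne0$ at which some active register is at distance less than $1/2$ from a certificate $\hat a$ for $\sigma$ with $\Delta_\xi(\hat a)<1$. This set is open. For the register in question, $1/4<\lambda_i\le(|\sigma|+\frac12)^2|\zeta|^{2k}$, and so
\begin{equation}\label{eq:depth}
|\zeta|^k>\frac1{2|\sigma|+1}\qquad\text{on }U_\sigma .
\end{equation}

\begin{lemma}\label{lem:res}
There is $\rho\in(0,1)$, depending on $\xi$, such that every loop with $|y(t)|\le\rho$ on $[0,T]$ has the following properties.
(a) The point $y(0)$ lies in some $U_\sigma$.
(b) If $y(0)\in U_\sigma\cap U_\tau$ and $\sigma\ne\tau$, then one of $\sigma,\tau$ is the parent of the other.
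\end{lemma}

\begin{proof}
Let $\bar p=\max_t|p(t)|$, so that $0<\bar p\le\rho$. The constants in $O(\cdot)$ below do not depend on the loop or on $\rho$. From $p(T)=p(0)$ we get
\[
\int_0^T\bigl(v_1^2+v_2^2+|w|^2+|w'|^2\bigr)dt=\int_0^Tv_0^2p^{2K}dt\le2\pi\bar p^{\,2K-2}.
\]
Hence any two values of $p$ on the loop differ by at most $2\pi\bar p^{\,2K-2}$. For small $\rho$ this gives $|p(t)|\ge\bar p/2$ throughout, and therefore $\int v_0^2\,dt\le8\pi/\bar p^{\,2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:effort}
\int_0^T|v_0|\,|(w,w')|\,dt\le4\pi\bar p^{\,K-2}.
\end{equation}
It follows that $b$ and $s$ vary by $O(\bar p^{\,K-2})$ along the loop, and that $a=b/p^2$ varies by $O(\bar p^{\,K-4})$. Also, $|a|\le4\bar p^{\,-2}$ and $|s|\le1$.

On the ball of radius $10\bar p^{\,-2}$, the polynomials $G_\xi,\Delta_\xi,E^2$ have Lipschitz constants $O(\bar p^{\,-2d})$. Thus $G_\xi$ varies by $O(\bar p^{\,3})$ along the loop. At some time $h>0$, that is, $G_\xi<1/100$. For small $\rho$ we conclude that
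\begin{equation}\label{eq:G0}
G_\xi(a(0),s(0))<1/50 .
\end{equation}

We now use the fact that $\zeta$ returns. Variation of constants and \eqref{eq:effort} give
\[
\zeta_j(0)=\zeta_j(T)=e^{\ii\Theta_j}\zeta_j(0)+O(\bar p^{\,K-2}),\qquad
\Theta_j=\int_0^Ta_j\,v_0^2p^2\,dt=2\pi a_j(0)+O(\bar p^{\,K-4}).
\]
For the rest of the proof, all quantities are evaluated at time $0$. Since $|e^{2\pi\ii t}-1|\ge4\dist(t,\Z)$, we obtain
\[
s_j\dist(a_j,\Z)=O(\bar p^{\,K-4}).
\]
Suppose register $i$ is active. As all amplitudes are at most $1$, each amplitude of this register exceeds $1/(2|\ell^i|)\ge\bar p^{\,2}/8$. So $a^i$ is within $O(\bar p^{\,K-6})$ of a point $\hat a^i\in\Z^k$, and this distance is less than $1/2$ for small $\rho$. By \eqref{eq:G0}, $\Delta_\xi(a^i)<4/50$. Since $K-6-2d=1$, we get $\Delta_\xi(\hat a^i)<4/50+O(\bar p)<1$ for small $\rho$. By Lemma~\ref{lem:cert}(a), $\hat a^i$ is a certificate.

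Inequality \eqref{eq:G0} implies $\lambda_0+\lambda_1>1/2$, so some register is active. This proves (a). In (b), the two memberships must come from different registers, because a point is at distance less than $1/2$ from at most one integer vector. Both registers are then active, and $\hat a^0,\hat a^1$ are certificates for the two strings. By \eqref{eq:G0}, $E(a)^2<16/50$. Hence $E(\hat a^0,\hat a^1)^2<16/50+O(\bar p)<1$ for small $\rho$, and this integer is zero.
\end{proof}

\begin{lemma}\label{lem:no}
If \eqref{eq:sys} has a continuous stabilizing feedback, static or dynamic, then $\xi\in A$.
\end{lemma}

\begin{proof}
The closed loop system has the form \eqref{eq:rot}, with $(p,b,\zeta,\eta)$ in the role of $y$, and with $\alpha=-v_1^2h$, $\omega=v_0^2p^2$ and $Y_1=\dot p$. For $|p|\le1$ we have $\omega+Y_1\ge v_1^2$, so \eqref{eq:ineq} holds with $M=\max_{|y|\le1}|h(y)|$. Take $\rho$ from Lemma~\ref{lem:res} and $\mathcal C$ from Theorem~\ref{thm:loops}. Regard each $U_\sigma$ as an open subset of the closed loop state space, with $c$ and $\eta$ unrestricted. Since $\int\alpha\,dt<0$ forces $h>0$ at some time, every point of $\mathcal C\setminus\{0\}$ starts a loop to which Lemma~\ref{lem:res} applies.

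For each $j\ge0$, cover the compact set of points of $\mathcal C$ with norm in $[2^{-j-1},2^{-j}]$ by finitely many sets $U_\sigma$ that meet it. Let $S$ be the set of all strings used. By \eqref{eq:depth}, a string used at stage $j$ satisfies $2|\sigma|+1>2^{jk}$. Hence $S$ has only finitely many strings of each length. Join two strings of $S$ when one is the parent of the other, and let $S'$ be a connected component of this nonempty graph.

We claim that $S'$ is infinite. The set $\mathcal C'=\mathcal C\cap\bigcup_{\sigma\in S'}U_\sigma$ is nonempty and open in $\mathcal C$. By Lemma~\ref{lem:res}, its complement in $\mathcal C$ consists of the origin and the relatively open set $\mathcal C\cap\bigcup_{\sigma\in S\setminus S'}U_\sigma$. If $S'$ were finite, \eqref{eq:depth} would keep $\mathcal C'$ away from a neighborhood of the origin. The complement would then be open as well, contradicting connectedness of $\mathcal C$.

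Thus $S'$, rooted at its shortest string, is an infinite finitely branching tree. By K\"onig's lemma, there is $\beta\in\N^\N$ with $\beta|\ell'\in S'$ for all large $\ell'$. The sets $U_{\beta|\ell'}$ are nonempty, so for fixed $\ell$ and all large $\ell'$, Lemma~\ref{lem:cert}(a) gives
\[
\dist(\xi,A_{\beta|\ell})\le\dist(\xi,A_{\beta|\ell'})\le2/\ell' .
\]
As $A_{\beta|\ell}$ is closed, it contains $\xi$. By \eqref{eq:suslin}, $\xi\in A$.
\end{proof}

For the converse, we turn a branch into a controller.

\begin{lemma}\label{lem:yes}
If $\xi\in A$, a continuous static feedback makes the origin of \eqref{eq:sys} globally asymptotically stable.
\end{lemma}

\begin{proof}
\emph{Step 1: a reference path.} Take $\beta$ as in \eqref{eq:suslin}. For each $\ell\geq1$, Lemma~\ref{lem:cert}(b) gives a certificate $a_{(\ell)}$ for $\beta|\ell$ with $\Delta_\xi(a_{(\ell)})<1/100$. We define registers and amplitudes as continuous functions of a parameter $\theta\ge2$.

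For $\ell\equiv i\pmod2$, put $a^i(\theta)=a_{(\ell)}$ when $|\theta-\ell|\le2/3$, and interpolate linearly from $a_{(\ell)}$ to $a_{(\ell+2)}$ on $[\ell+\frac23,\ell+\frac43]$. The entry $\ell^i(\theta)$ is then at least $\theta-1$. Choose continuous functions $\Lambda_0,\Lambda_1\ge0$ with sum $1$ such that $\Lambda_i(\theta)=1$ whenever $|\theta-\ell|\le1/3$ for some $\ell\equiv i\pmod 2$. Give all entries of register $i$ the amplitude
\[
s^i_j(\theta)=\bigl(\Lambda_i(\theta)/\ell^i(\theta)^2\bigr)^{1/(2k)} .
\]
Then $\lambda_i=\Lambda_i$, and $s(\theta)\to0$ as $\theta\to\infty$. The amplitudes of a register vanish while it is being interpolated. When both $\Lambda_i$ are positive, the registers hold consecutive certificates, so $E=0$. Therefore $G_\xi(a(\theta),s(\theta))<1/100$ for all $\theta$.

For $x>0$, let $a^*(x)$ and $s^*(x)$ be the values at $\theta=2+1/x$, and put
\[
p^*(x)=\frac{x}{1+|a^*(x)|},\qquad b^*(x)=p^*(x)^2a^*(x).
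\]
We have $p^*(x)\le x$ and $|b^*(x)|\le x^2$, so $p^*,b^*,s^*$ extend continuously by $0$ to $x=0$. By construction,
\begin{equation}\label{eq:hpos}
h(p^*(x),b^*(x),\zeta)>0\qquad\text{if $x>0$ and $|\zeta_j|=s_j^*(x)$ for all $j$.}
\end{equation}
Where $s_j^*>0$, the function $a_j^*$ is a locally constant integer. Hence
\[
\zeta_j^*(c)=s_j^*(|c|)\,(c/|c|)^{a_j^*(|c|)},
\]
taken to be $0$ where $s_j^*(|c|)=0$, is continuous on $\CC$.

\emph{Step 2: the feedback.} Write $x=|c|$, and let
\[
R(x)=|s^*(x)|=|\zeta^*(c)|,\qquad \varepsilon(x)=\frac{p^*(x)^K}{3(1+R(x))},\qquad \gamma=\varepsilon(x)+(|\zeta|-R(x))^+ .
\]
We set
\[
v_0=1,\qquad v_1=\varepsilon(x)\min(1,h^+),\qquad w=b^*(x)-b,\qquad w'=\gamma\,(\zeta^*(c)-\zeta),
\]
and, with $H=v_1^2+|w|^2+|w'|^2$,
\[
v_2=\Bigl(\bigl(p^*(x)^{2K}-H\bigr)^++p^{2K}-p|p|^{2K-1}\Bigr)^{1/2}.
\]
The radicand is nonnegative, and the feedback is continuous. Every closed loop solution satisfies
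\begin{equation}\label{eq:closed}
\begin{gathered}
\dot x=-v_1^2hx\le0,\qquad \dot b=b^*(x)-b,\qquad \dot p=\max\bigl(H,p^*(x)^{2K}\bigr)-p|p|^{2K-1},\\
\tfrac{d}{dt}|\zeta|\le-(|\zeta|-R(x))^2\quad\text{whenever }|\zeta|>R(x).
\end{gathered}
\end{equation}

\emph{Step 3: stability.} By \eqref{eq:closed},
\[
x(t)\le x(0),\qquad |b(t)|\le\max\bigl(|b(0)|,x(0)^2\bigr),\qquad |\zeta(t)|\le\max\Bigl(|\zeta(0)|,\max_{[0,x(0)]}R\Bigr).
\]
So $\max(H,p^*(x)^{2K})$ is bounded along the solution by a number $\bar H$ that tends to $0$ as $z(0)\to0$. Then $|p(t)|\le\max(|p(0)|,\bar H^{1/(2K)})$. All solutions are therefore bounded, and the origin is stable.

\emph{Step 4: convergence.} Along any solution, $x$ decreases to a limit $x_\infty$. By \eqref{eq:closed}, $b\to b^*(x_\infty)$ and $\limsup|\zeta|\le R(x_\infty)$. Hence $w\to0$ and $\gamma\to\varepsilon(x_\infty)$. If $x_\infty=0$, then $b$, $\zeta$ and $H$ tend to $0$, and so does $p$. It remains to exclude $x_\infty>0$.

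In that case,
\[
\limsup H\le\varepsilon(x_\infty)^2\bigl(1+4R(x_\infty)^2\bigr)<p^*(x_\infty)^{2K}.
\]
Eventually $\dot p=p^*(x)^{2K}-p|p|^{2K-1}$, and so $p\to p^*(x_\infty)$. We claim that $|\zeta_j|\to s_j^*(x_\infty)$ for each $j$. If $s_j^*(x_\infty)=0$, this follows from $\frac{d}{dt}|\zeta_j|\le\gamma(s_j^*(x)-|\zeta_j|)$, valid where $\zeta_j\neq0$, since $\gamma$ has a positive limit. Otherwise $a_j^*$ equals a constant integer $n_j$ near $x_\infty$. For large times, the bounded function $\chi=\zeta_j\,(c/|c|)^{-n_j}$ then satisfies
\[
\dot\chi=\ii\,(b_j-n_jp^2)\chi+\gamma\,(s_j^*(x)-\chi).
\]
Since $b_j-n_jp^2\to0$, we get $\chi\to s_j^*(x_\infty)$, which proves the claim.

By \eqref{eq:hpos}, $h$ tends to a positive limit, and hence so does $v_1^2h$. The first equation of \eqref{eq:closed} now gives $x\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
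The case $\xi\notin A$ is Lemma~\ref{lem:no}. For $\xi\in A$, let $\kappa_0$ be the feedback of Lemma~\ref{lem:yes}, and let $V$ be a global proper Lyapunov function for it. The set
\[
\{(z,v):\ z\ne0,\ \nabla V(z)\cdot\Phi_\xi(z,v)<0\}
\]
is open and contains the graph of $\kappa_0$ over $\{z\ne0\}$. By Whitney approximation, it also contains the graph of a $C^\infty$ map $\kappa_1$ defined on $\{z\ne0\}$.

Take smooth functions $\varphi_j\ge0$, compactly supported in $\{z\ne0\}$, with no common zero in that set. Scale them so that the $C^j$ norms of $\varphi_j$ and $\varphi_j\kappa_1$ are at most $2^{-j}$. Put $\varphi=\sum_j\varphi_j$. Then $\kappa=\sum_j\varphi_j\kappa_1$ is $C^\infty$ on the whole space and vanishes at the origin. Because $\Phi_\xi$ is a quadratic form in the input,
\[
\nabla V\cdot\Phi_\xi(z,\kappa(z))=\varphi(z)^2\,\nabla V\cdot\Phi_\xi(z,\kappa_1(z))<0\qquad\text{for }z\ne0 .
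\]
Hence $\kappa$ is globally stabilizing.
\end{proof}

\section{Complexity of deciding stabilizability of quadratic control systems}\label{sec:quad}

We now turn to systems
\begin{equation}\label{eq:quad}
\dot x=f(x)+Bu,\qquad x\in\R^n,\quad u\in\R^m,\quad \deg f\le2,\quad f(0)=0,\quad B\in\{0,1\}^{n\times m}.
\end{equation}
A \emph{$C^r$ code} consists of a dimension for $\eta$, a rational $\rho_0>0$, and a sequence of polynomial maps $\pi_j$ with rational coefficients such that $\pi_{j+1}-\pi_j$ has $C^{\min(j,r)}$ norm at most $2^{-j}$ on $B_{\rho_0}$. It defines the $C^r$ feedback $(\kappa,\vartheta)=\lim\pi_j$. By the Weierstrass theorem, every $C^r$ feedback has a $C^r$ code on a small ball. We regard codes as elements of $\N^\N$. A continuous feedback is \emph{computable}, or \emph{hyperarithmetical}, if it has a $C^0$ code with that property.

\begin{theorem}\label{thm:main}
(a) For every $\Sigma^1_1$ set $A\subseteq\R^q$ there is a family of systems $\dot x=f_\xi(x)+Bu$ of the form \eqref{eq:quad}, with the coefficients of $f_\xi$ in $\Z[\xi]$, that has a $C^\infty$ static stabilizing feedback when $\xi\in A$, and no continuous stabilizing feedback, static or dynamic, when $\xi\notin A$.

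Moreover, there are fixed $n$, $m$ and $B$ for which the following statements about \eqref{eq:quad} hold, for every $r\in\{0,1,\dots,\infty\}$, and whether or not dynamic feedback is allowed.

(b) For $f$ with integer coefficients, deciding existence of a stabilizing $C^r$ feedback is $\Sigma^1_1$-complete. The problem remains in $\Sigma^1_1$ for polynomial control systems with rational coefficients of arbitrary dimension and degree.

(c) The set of $f$ with real coefficients that admit a stabilizing $C^r$ feedback is analytic and not Borel.

(d) Some $f$ with integer coefficients admits a $C^\infty$ static stabilizing feedback, but no hyperarithmetical continuous stabilizing feedback, and in particular no computable one.
\end{theorem}

The upper bounds rest on the following consequence of Fact~\ref{f:kurzweil}.

\begin{lemma}\label{lem:upper}
The statement that an element of $\N^\N$ is a $C^r$ code of a stabilizing feedback for a polynomial control system is arithmetical in that element and in the coefficients of the system.
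\end{lemma}

\begin{proof}
Each norm bound in the definition of a code is decidable by Tarski's theorem, so being a code is arithmetical. Let $F$ be the closed loop vector field on $B_{\rho_0}$. We claim that the origin is las if and only if there are rationals $0<\rho'<\rho<\rho_0$ such that, for every rational $\epsilon\in(0,\rho')$, there are a rational $\delta\in(0,\epsilon)$ and a rational polynomial $W$ with
\[
\max_{\delta\le|z|\le\rho}\nabla W\cdot F<0,\qquad \max_{|z|=\delta}W<\min_{|z|=\epsilon}W,\qquad \max_{|z|=\rho'}W<\min_{|z|=\rho}W .
\]
If the origin is las, a Lyapunov function satisfies these inequalities for suitable $\rho,\rho'$ and $\delta=\delta(\epsilon)$. So does any polynomial that is close enough to it in the $C^1$ norm. Conversely, the first two inequalities keep solutions from $B_\delta$ inside $B_\epsilon$, which gives stability. The first and third keep solutions from $B_{\rho'}$ inside $B_\rho$ and force them to enter $B_\delta$. As $\epsilon$ is arbitrary, these solutions converge to the origin.

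Each of the three strict inequalities, when true, can be verified from finitely many terms of the code and finite approximations of the coefficients. All other quantifiers range over effectively enumerated countable sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We append two layers of integrators to the system of Theorem~\ref{thm:poly}:
\begin{equation}\label{eq:int}
\dot z=\Phi_\xi(z,v),\qquad \dot v=\tilde v,\qquad \dot{\tilde v}=u .
\end{equation}
A continuous stabilizing feedback for \eqref{eq:int} is a dynamic stabilizing feedback for \eqref{eq:sys}, with $v$ and $\tilde v$ among the controller states. So there is none when $\xi\notin A$.

When $\xi\in A$, we use the standard backstepping construction~\cite{BI,Tsinias}. Let $\kappa$ be the smooth feedback of Theorem~\ref{thm:poly} and $V$ a global proper Lyapunov function for it. Write $\Phi_\xi(z,v)=\Phi_\xi(z,\kappa(z))+\Gamma(z,v)(v-\kappa(z))$ with $\Gamma$ smooth. The smooth law
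\[
\dot v=\frac{\partial\kappa}{\partial z}\,\Phi_\xi(z,v)-(v-\kappa(z))-\Gamma(z,v)^T\nabla V(z)
\]
vanishes at the origin. Under it, the proper function $V+\frac12|v-\kappa|^2$ has the negative definite derivative $\nabla V\cdot\Phi_\xi(z,\kappa)-|v-\kappa|^2$. Repeating this step for the second layer gives a smooth globally stabilizing feedback $u=\tilde\kappa(z,v,\tilde v)$ for \eqref{eq:int}, with a Lyapunov function $W$.

It remains to lower the degree. Put $X=(z,v)$, so that \eqref{eq:int} reads
\[
\dot X=\Psi(X)+(0,\tilde v),\qquad \dot{\tilde v}=u,\qquad\text{where }\Psi=(\Phi_\xi,0).
\]
All monomials of $\Psi$ have degree in $X$ between $2$ and some $d_1$. Introduce a variable $Z_I$ for each multi-index $I$ with $1\le|I|\le d_1$, and identify those with $|I|=1$ with the coordinates of $X$.

Every monomial in $X$ of degree between $2$ and $2d_1$ is a product of two monomials of degree between $1$ and $d_1$. So there is a vector $\psi(Z)$ of quadratic forms that becomes $\Psi(X)$ when each $Z_J$ is replaced by $X^J$. For $|I|\ge2$, the polynomial $\nabla X^I\cdot(\Psi(X)+(0,\tilde v))$ is a combination of such products and of terms $X^J\tilde v_j$ with $1\le|J|<d_1$. It therefore arises, by the same substitution, from a quadratic form $\psi_I(Z,\tilde v)$. All these forms have coefficients in $\Z[\xi]$. Fix a decomposition $I=I'+I''$ into nonzero multi-indices for each $|I|\ge2$, and consider
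\begin{equation}\label{eq:lift}
\dot X=\psi(Z)+(0,\tilde v),\qquad \dot Z_I=\psi_I(Z,\tilde v)-Z_I+Z_{I'}Z_{I''}\quad(|I|\ge2),\qquad \dot{\tilde v}=u .
\end{equation}
This system has the form \eqref{eq:quad}.

Let $e_I=Z_I-X^I$ for $|I|\ge2$. Then $(X,\tilde v,e)$ are global polynomial coordinates with the same origin. The polynomial $\dot e_I$ does not involve $u$, vanishes when $e=0$, and has linear part $-e_I$. Hence \eqref{eq:lift} becomes
\[
\dot X=\Psi(X)+(0,\tilde v)+L_1e,\qquad \dot{\tilde v}=u,\qquad \dot e=-e+L_2e,
\]
where $L_1,L_2$ are polynomial matrices in the state and $L_2(0)=0$.

Suppose \eqref{eq:lift} has a continuous stabilizing feedback. Setting $e=0$ in it gives a continuous feedback for \eqref{eq:int}. Each closed loop solution of the latter, extended by $e\equiv0$, is a closed loop solution of the former. So this feedback stabilizes \eqref{eq:int}, and $\xi\in A$.

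Conversely, let $\xi\in A$ and apply $u=\tilde\kappa(X,\tilde v)$ to \eqref{eq:lift}. Since $L_2$ and $\nabla W$ vanish at the origin, we have $|L_2e|\le|e|/2$ and $|\nabla_XW\cdot L_1e|\le|e|/4$ near the origin. There the derivative of the positive definite function $W+|e|$ along solutions is at most $\dot W_0-|e|/4$, where $\dot W_0(X,\tilde v)$ is the derivative of $W$ along the closed loop of \eqref{eq:int}. This bound is negative definite, so the origin is las.

{\bf The choice of $n$, $m$ and $B$.} The trees on $\N$ that have an infinite branch form a $\Sigma^1_1$ subset of Cantor space that is not Borel~\cite[Section~27]{Kechris}. Let $A_1$ be its image under the standard identification of Cantor space with the middle-thirds set in $[-2,-1]$. Let $A_0\subseteq\N$ be $\Sigma^1_1$-complete. We apply (a) once and for all to the $\Sigma^1_1$ set $A=A_0\cup A_1\subseteq\R$.

(b) Stabilizability asserts the existence of a code with the arithmetical property of Lemma~\ref{lem:upper}, so it is $\Sigma^1_1$. By (a), the computable map $\xi\mapsto f_\xi$ on $\N$ reduces $A_0$ to stabilizability, simultaneously for all the classes of feedback considered.

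(c) By Lemma~\ref{lem:upper}, the set is the projection of a Borel set, and is therefore analytic. Its preimage under the continuous map $\xi\mapsto f_\xi$ on $[-2,-1]$ is $A_1$, which is not Borel.

(d) Suppose that for every $\xi\in A_0$ the system had a hyperarithmetical continuous stabilizing feedback. Then $A_0$ would be the set of $\xi\in\N$ for which some hyperarithmetical element of $\N^\N$ satisfies the arithmetical condition of Lemma~\ref{lem:upper}. By Kleene's theorem on restricted quantification~\cite[4D.3]{Mosch}, a set defined in this way has a $\Sigma^1_1$ complement. This is impossible for the complete set $A_0$. So the assumption fails for some $\xi\in A_0$, and by (a) that system is smoothly stabilizable.
\end{proof}

\begin{remark}
System \eqref{eq:int} is globally stabilizable by a smooth feedback when $\xi\in A$, and is not even locally stabilizable by a continuous one otherwise. Global stabilizability by $C^r$ feedback is therefore $\Sigma^1_1$-hard as well, for constant $B$ and a drift of some fixed (large) degree. Also, by Artstein's theorem~\cite{Artstein}, a system \eqref{eq:quad} has a continuous static stabilizer vanishing at the origin exactly when it has a smooth local control Lyapunov function with the small control property. Our stabilizers vanish at the origin, so existence of such a function is $\Sigma^1_1$-hard for quadratic systems.
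\end{remark}

\section{Conclusions and open problems}

We have shown that local stabilizability by continuous or smooth feedback is $\Sigma^1_1$-complete, already for quadratic systems of a fixed dimension with a constant input matrix. In this sense, the search over functions in the definition of stabilizability, or in Artstein's criterion, cannot be removed. In fixed dimension and degree, Brockett's condition is a first-order statement over the reals and so defines a semialgebraic set of coefficients. By Theorem~\ref{thm:main}(c), no countable combination of such conditions, or of any Borel conditions, is both necessary and sufficient. Exact criteria can exist only for restricted classes of systems.

Several questions remain. Our construction uses many states and inputs, and we do not know the least dimension in which the theorem holds, or whether a single input suffices. Our smooth controllers are built from functions that are flat at the origin, so the proof does not apply to analytic or polynomial feedback. Theorem~\ref{thm:loops} concerns autonomous systems, which leaves time-varying feedback untreated. Finally, our degree reduction is only shown to preserve local stabilizability, and it would be interesting to obtain the global result in degree two.

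\end{document}
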